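\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand\Z{\mathbb Z}
\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\newcommand\e{\mathbf e}
\begin{document}

\title{Newton Precision Bounds the Cancellation\\ in Numerical Polynomial Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \cite{vdH}, van der Hoeven set out to multiply floating-point polynomials in quasi-linear time, with an error that is small compared to the Newton polygon of the product. Bui \cite{Bui} found that the analysis overlooks cancellation, which can cost $\Theta(n)$ bits in degree $n$, and weakened the error measure accordingly. We prove that cancellation costs only $O(\lambda+\log n)$ bits when the factors have \emph{Newton precision} $\lambda$, that is, when no coefficient has a nonzero binary digit more than $\lambda$ places below the Newton polygon. The range of the exponents is unrestricted. For inputs whose Newton precision is $O(p)$ words, this gives van der Hoeven's original guarantee, at $p$ words of accuracy, in time $O(np\log(np))$. For other floating-point inputs our algorithm is still correct, but this time bound remains open.

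The same estimate shows that a real polynomial with arbitrary $\lambda$-bit floating-point coefficients and all roots in the open left half-plane has $O(\lambda+\log n)$ roots in every annulus $r\le|z|\le2r$.
\end{abstract}

\section{Introduction}

When two floating-point numbers are multiplied, the rounding error is small compared to the result. This article is about obtaining such a guarantee for polynomials at the speed of the fast Fourier transform.

We use the word RAM model of \cite{Bui}. Words have $w$ bits, degrees are at most $n\le 2^w$, and a $p$-word floating-point number has a mantissa of $p$ words and an exponent of $O(1)$ words.

The size of a polynomial $c=\sum_k c_kx^k$ is described by its \emph{Newton polygon} $H_c$, the least concave function with $H_c(k)\ge\log_2|c_k|$ for all $k$. Van der Hoeven's problem \cite{vdH} is the following.
\begin{quote}
Given polynomials $a$ and $b$ with $p$-word floating-point coefficients and exact product $c$, compute $\tilde c$ such that $|\tilde c_k-c_k|\le 2^{H_c(k)-wp}$ for every $k$.
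\end{quote}
We say that such a $\tilde c$ has \emph{true Newton error} at most $2^{-wp}$. It satisfies
\[ |\tilde c(z)-c(z)|\le(2n+1)\,2^{-wp}\max_k|c_kz^k|\qquad\text{for all }z\in\C . \]
Up to a factor $O(n)$, this is the worst-case error caused by rounding the exact product coefficient by coefficient.

Bui \cite[Section 8.2]{Bui} observed that the analysis in \cite{vdH} relies on a false inequality, which says that $H_c$ lies at most $O(\log n)$ below the polygon predicted from $H_a$ and $H_b$. For $a=(x+1)^n$ and $b=(x-1)^n$ the distance is about $n$. The algorithms of \cite{vdH,Bui} run in time $O(np\log(np))$, but their error is only known to be small compared to the predicted polygon. One can recover a small true Newton error with $\Theta(n)$ guard bits, which makes the bit complexity quadratic.

The counterexample, however, has $n$-bit mantissas. We show that long digit strings are unavoidable in any counterexample. Say that $a$ has \emph{Newton precision} $\lambda$ if every nonzero $a_i$ is an integer multiple of $2^{\lceil H_a(i)-\lambda\rceil}$. Our main result is that two polynomials of Newton precision $\lambda$ satisfy, for every $r>0$,
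\begin{equation}\label{eq:intro}
\max_k|c_k|r^k\ \ge\ 2^{-O(\lambda+\log n)}\cdot\max_i|a_i|r^i\cdot\max_j|b_j|r^j .
\end{equation}
For $\log n\le\lambda\le n$, the exponent is optimal up to a constant factor. It follows that van der Hoeven's problem can be solved in time $O(np\log(np))$ for all inputs of Newton precision $O(wp)$.

This class of inputs is the number format that matches the error measure. Every polynomial can be rounded into it with true Newton error $2^{-wp}$, and the output of our algorithm lies in it again. The class contains every $p$-word floating-point polynomial whose nonzero coefficients are within a factor $2^{O(wp)}$ of the polygon, whatever the shape of the polygon. For instance, it contains all roundings of $(x\pm1)^n$ to $p$-word mantissas. Polynomials with nonzero coefficients much further below the polygon are not covered, and we discuss them in Section~\ref{sec:open}.

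The paper is arranged as follows. Theorem~\ref{thm:main} is the underlying estimate for a single polynomial, and Theorem~\ref{thm:product} is inequality \eqref{eq:intro}. The idea of the proof is explained in Section~\ref{sec:overview}. The algorithm is analysed in Theorem~\ref{thm:algorithm}, and the statement about roots is Corollary~\ref{cor:hurwitz}.

\section{Notation}

\begin{table}[h]
\centering
\begin{tabular}{cl}
Symbol & Meaning\\ \hline
$a$, $b$, $c$ & the two factors and their product\\
$n$ & bound on the degrees of $a$ and $b$\\
$w$, $p$ & word size in bits, requested accuracy in words\\
$\lambda$ & Newton precision in bits\\
$u$, $d$ & a rescaled polynomial and its depth function\\
$s$, $\rho$ & logarithm of a radius, logarithmic width of an annulus\\
$\gamma$ & a fraction of a circle\\
$v$, $\ell$ & a recurrent sequence and its order
\end{tabular}
\caption{Notation.}
\end{table}

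Logarithms are in base $2$, and $n,\lambda\ge1$. Coefficients are real unless we say otherwise. A Laurent polynomial may contain negative powers of $x$. We write $a_i$ for a coefficient and $a(z)$ for a value.

Put $\e(\theta)=\exp(2\pi\mathrm i\theta)$. The \emph{circle $s$} is the set $|z|=2^s$, with arc length normalised to total measure $1$. The \emph{annulus $[s,s']$} is the set $2^s\le|z|\le2^{s'}$.

For a nonzero Laurent polynomial $a$, let $\|a\|_s=\max_i|a_i|2^{si}$. The polygon $H_a$ is a function on $\R$, equal to $-\infty$ outside the smallest interval containing the support of $a$. Each of its vertices, including the endpoints, is at an integer $i$ with $\log|a_i|=H_a(i)$. By convex duality,
\begin{equation}\label{eq:dual}
\log\|a\|_s=\max_k\bigl(H_a(k)+sk\bigr),\qquad H_a(k)=\inf_s\bigl(\log\|a\|_s-sk\bigr).
\end{equation}
We write $H_a^-$ and $H_a^+$ for the least concave majorants of $\lfloor\log|a_i|\rfloor$ and $\lceil\log|a_i|\rceil$. They can be computed in linear time, and $H_a-1\le H_a^-\le H_a\le H_a^+\le H_a+1$.

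A \emph{$\lambda$-bit floating-point number} is a number $m2^e$ with $m,e\in\Z$ and $|m|<2^\lambda$.

\begin{definition}
A nonzero polynomial $a$ has \emph{Newton precision $\lambda$} if $a_i\in2^{\lceil H_a(i)-\lambda\rceil}\Z$ whenever $a_i\neq0$. An approximation $\tilde c$ of $c$ has \emph{true Newton error} at most $\varepsilon$ if $|\tilde c_k-c_k|\le\varepsilon2^{H_c(k)}$ for all $k$.
\end{definition}

\begin{definition}
A Laurent polynomial $u$ is \emph{$(\gamma,T)$-small} on a circle if $|u|\le2^{-T}$ on a subset of that circle of measure at least $\gamma$.
\end{definition}

\section{Prior works}

We use the following result as a black box. According to \cite{Bui}, the algorithm of \cite{vdH} gives essentially the same bound once its analysis is corrected.

\begin{proposition}[{\cite[Theorems 1 and 2]{Bui}}]\label{prop:bui}
Let $a$ and $b$ be nonzero polynomials of degree at most $n\le 2^w$ with $q$-word floating-point coefficients. Let $c=ab$ and
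\[ h(k)=\max_{i+j=k}\bigl(H_a^+(i)+H_b^+(j)\bigr). \]
In time $O(nq\log(nq))$ one can compute $\tilde c$ such that $|\tilde c_k-c_k|\le23(n+1)2^{h(k)-wq}$ for all $k$.
\end{proposition}

The classical comparison between $h$ and $H_c$ is Gelfond's inequality $\|ab\|_s\ge2^{-O(n)}\|a\|_s\|b\|_s$ \cite[Section 1.6]{BG}. It holds for arbitrary coefficients, and is the source of the $\Theta(n)$ guard bits mentioned above. Much better lower bounds on the unit circle are known when all coefficients are bounded in terms of the constant term; see for example Borwein and Erd\'elyi \cite{BE}. In our setting, both extreme coefficients may be arbitrarily small compared to the largest one. Imbach and Moroz \cite{IM} evaluate floating-point polynomials in quasi-linear time with an error that is small compared to the largest term. Theorem~\ref{thm:main} below compares that term to the value.

Our proof follows the pattern of the P\'olya--Carlson theorem \cite{Car,Pol}, in which analytic information and integrality together force a linear recurrence. The use of Hankel determinants comes from there. The use of Minkowski's theorem to find integer polynomials that are small on a given set goes back to Hilbert and Fekete \cite{Fek}. Borichev, Sodin and Weiss \cite{BSW}, building on Szeg\H o and Helson, prove a related rigidity theorem for stationary processes with a spectral gap and uniformly discrete values. Our sequences are finite, their gap is only approximate, and the grid on which they lie changes with the polygon. Most of our work goes into the places where the polygon bends.

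We need the following classical facts.
\begin{itemize}
\item \emph{Two-constants theorem} \cite[Section 4.3]{Ran}. Let $f$ be holomorphic near a closed strip, with $|f|\le2^B$ on the strip and $|f|\le2^{-T}$ on a Borel subset $E$ of its boundary. Then $\log|f(\zeta)|\le(1-\omega)B-\omega T$, where $\omega$ is the harmonic measure of $E$ at the interior point $\zeta$.
\item \emph{Jensen's inequality}. If $g_kx^k$ is the lowest nonzero term of a Laurent polynomial $g$, then the mean of $\log|g|$ on the circle $s$ is at least $\log|g_k|+sk$.
\item \emph{Minkowski's theorem}. A symmetric convex body in $\R^N$ whose volume exceeds $2^N$ times the covolume of a lattice contains a nonzero point of that lattice.
\item \emph{Siegel's lemma} \cite[Section 2.9]{BG}. A system of $\ell$ homogeneous linear equations in $2\ell$ unknowns, with integer coefficients of absolute value at most $X\ge1$, has a nonzero integer solution with entries of absolute value at most $2\ell X$.
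\item \emph{Hermite--Biehler theorem and Newton's inequalities} \cite{RS}. Suppose $f(x^2)+xg(x^2)$ has positive leading coefficient and all roots in the open left half-plane. Then $f$ and $g$ have only negative real roots, so their coefficient sequences are positive and log-concave.
\end{itemize}

\section{Related problems}\label{sec:related}

Bringmann and Cassis \cite{BC} call a sequence $\Delta$-near convex if it stays within $\Delta$ of a convex sequence. Newton precision is controlled by the same parameter. Suppose that the coefficients of $a$ are $\lambda$-bit floating-point numbers, and that $\log|a_i|\ge H_a(i)-\Delta$ whenever $a_i\ne0$. A nonzero coefficient $a_i=m2^e$ then has $e>H_a(i)-\Delta-\lambda$. So $a$ has Newton precision $\lambda+\Delta$.

One could ask instead for the coefficientwise error bound of the schoolbook algorithm. On general inputs this is at least as hard as min-plus convolution \cite[Section 8.1]{Bui}. That problem now has truly subquadratic algorithms \cite{AV}, but no algorithm close to linear is known.

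Our estimate also restricts the roots of floating-point polynomials. Here nothing is assumed about the Newton precision or the exponents.

\begin{corollary}\label{cor:hurwitz}
Let $a$ be a real polynomial of degree $n$ with $\lambda$-bit floating-point coefficients and all roots in the open left half-plane. For every $r>0$, the number of roots with $r\le|z|\le2r$, counted with multiplicity, is $O(\lambda+\log(n+1))$.
\end{corollary}

For example, Wilkinson's polynomial $(x-1)\cdots(x-n)$ is exponentially ill-conditioned; see \cite[Theorem 4]{Mor} for a general explanation. This means that \emph{some} tiny perturbation moves its roots a long way. The corollary, applied after replacing $x$ by $-x$, shows that \emph{every} real floating-point polynomial whose roots are within $1/2$ of $1,\dots,n$ respectively needs mantissas of $\Omega(n)$ bits. We prove the corollary in Section~\ref{sec:hurwitz}.

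\section{Linear scaling}

We will rescale the variable by arbitrary real powers of two. The following notation keeps track of integrality. For real $x$ and $y$, let
\[ G(x,y)=2^{x+\lceil y-x\rceil}\Z . \]
The positive generator of this group lies in $[2^y,2^{y+1})$. We have $G(x,y)\subseteq G(x,y')$ for $y'\le y$, and
\begin{equation}\label{eq:grid}
2^zG(x,y)=G(x+z,y+z),\qquad G(x,y)\,G(x',y')\subseteq G(x+x',y+y').
\end{equation}

\begin{definition}
The \emph{depth function} of a nonzero Laurent polynomial $u$ is the convex function $d=-H_u$. We call $u$ \emph{$P$-regular} if
\begin{enumerate}
\item $d\ge0$, and $d$ is finite at no more than $2^P$ integers;
\item there are $\sigma,\alpha\in\R$ such that $u_i\in G(\sigma i+\alpha,-d(i)-P)$ whenever $d(i)$ is finite.
\end{enumerate}
A nonzero polynomial $Q$ is \emph{$\sigma$-integral} if there is $\beta\in\R$ such that $Q_j\in G(\sigma j+\beta,0)$ for all $j$.
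\end{definition}

A polynomial of Newton precision $\lambda\le P$ satisfies the second condition with $\sigma=\alpha=0$. By \eqref{eq:grid}, that condition is preserved, with new $\sigma$ and $\alpha$, under every substitution
\begin{equation}\label{eq:subst}
u(x)\longmapsto2^yx^{k}u(2^sx^{\pm1}),\qquad y,s\in\R,\ k\in\Z .
\end{equation}
Whenever a regular $u$ is under discussion, $d$, $\sigma$ and $\alpha$ refer to it.

\begin{lemma}\label{lem:gap}
Let $u$ be $P$-regular and let $Q$ be $\sigma$-integral. If $d\le y$ on $[k-\deg Q,k]$, then $(Qu)_k$ is zero or has absolute value at least $2^{-y-P}$.
\end{lemma}
\begin{proof}
By \eqref{eq:grid}, every term $Q_ju_{k-j}$ lies in $G(\sigma k+\alpha+\beta,-y-P)$.
\end{proof}

\section{The main estimate}

\subsection{Overview}\label{sec:overview}

\begin{theorem}\label{thm:main}
For every $\gamma\in(0,1)$ there is a constant $C(\gamma)$ with the following property. Let $a$ have degree at most $n$ and Newton precision $\lambda$, and let $s\in\R$. Then the set of points $z$ on the circle $s$ with
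\[ |a(z)|\le2^{-C(\gamma)(\lambda+\log(n+1))}\,\|a\|_s \]
has measure less than $\gamma$.
\end{theorem}

The ratio $\|a\|_s/|a(z)|$ is the relative condition number of \cite[Section 8.1]{Bui}. So the theorem says that its logarithm is $O(\lambda+\log n)$ on most of every circle.

\begin{theorem}\label{thm:product}
There is an absolute constant $C$ with the following property. Let $a$ and $b$ have degree at most $n$ and Newton precision $\lambda$. Put $c=ab$ and $X=C(\lambda+\log(n+1))$. Then, for all $s$, $i$ and $j$,
\[ \|c\|_s\ge2^{-X}\|a\|_s\|b\|_s\qquad\text{and}\qquad H_c(i+j)\ge H_a(i)+H_b(j)-X . \]
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:main} to $a$ and to $b$ with $\gamma=1/2$. Some point $z$ of the circle $s$ lies in neither exceptional set. The first inequality follows from $|a(z)b(z)|\le(2n+1)\|c\|_s$. By \eqref{eq:dual}, it gives $H_a(i)+H_b(j)-X\le\log\|c\|_s-s(i+j)$. Now take the infimum over $s$.
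\end{proof}

The example of \cite{Bui} shows that $X$ must grow linearly in $\lambda$ for integers $\lambda\le n$. Indeed, $(x+1)^\lambda$ and $(x-1)^\lambda$ have Newton precision $\lambda$, and they and their product all have largest coefficient $\binom\lambda{\lfloor\lambda/2\rfloor}\ge2^\lambda/(\lambda+1)$ in absolute value.

The easiest case of Theorem~\ref{thm:main} is a polynomial with $\lambda$-bit integer coefficients on the unit circle. There $\log|a|$ is at most $\lambda+\log(n+1)$ and has nonnegative mean by Jensen's inequality, so it is rarely very negative. In general the lowest coefficient is far too small for this argument. Discarding the terms below some level does not help, since the new lowest coefficient may be no larger than the error introduced.

We argue instead as follows. If $a$ is very small on a fixed fraction of a circle, then its coefficients satisfy a short linear recurrence on a long interval. As long as the recurrence holds, the polygon is forced to be nearly straight. This leads to a long, nearly straight piece of the polygon that ends in a corner, near which the recurrence must break. If it breaks where the polygon is still high, then applying the recurrence to $a$ produces a polynomial for which Jensen's inequality does work. If it breaks only after a steep drop, then we repeat the argument at the scale of the drop and find a recurrence shorter than the minimal one.

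\subsection{Technical lemmas}

The first lemma spreads smallness from a measurable set to whole arcs.

\begin{lemma}\label{lem:spread}
For $\gamma,\eta\in(0,1)$ there is $\kappa=\kappa(\gamma,\eta)\in(0,1]$ with the following property. Let $\rho>0$ and $B,T\ge0$. Let $u$ be a Laurent polynomial with $|u|\le2^B$ on the annulus $[s,s+\rho]$, which is $(\gamma,T)$-small on one of the two boundary circles. Then there is a set $F\subseteq\R/\Z$ of measure at least $\gamma/2$ such that
\[ |u(2^{s+\eta\rho}\e(\theta+\delta))|\le2^{B-\kappa T}\qquad\text{for all }\theta\in F\text{ and }|\delta|\le\rho . \]
\end{lemma}
\begin{proof}
Let $E\subseteq\R$ be the $1$-periodic set of angles at which $|u|\le2^{-T}$ on the given boundary circle. The length of $E\cap[\theta-\rho,\theta+\rho]$ is at most $2\rho$, and its mean over $\theta$ is at least $2\gamma\rho$. Hence it is at least $\gamma\rho$ for all $\theta$ in a set $F$ of measure at least $\gamma/2$.

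Fix $\theta\in F$ and put $f(\zeta)=u(2^{s+\rho\zeta}\e(\theta))$. Then $|f|\le2^B$ on the strip $0\le\operatorname{Re}\zeta\le1$. The angles within $\rho$ of $\theta$ correspond to $|\operatorname{Im}\zeta|\le Y$, where $Y=2\pi/\ln2$. So $|f|\le2^{-T}$ on a subset of one boundary line that has length at least $\gamma Y$ and satisfies $|\operatorname{Im}\zeta|\le Y$. The Poisson kernel of the strip is continuous and positive. Therefore this subset has harmonic measure at least some $\kappa(\gamma,\eta)>0$ at every point with $\operatorname{Re}\zeta=\eta$ and $|\operatorname{Im}\zeta|\le Y$. Apply the two-constants theorem.
\end{proof}

The next lemma produces the recurrences. It is important that its degree bound depends on neither $\eta$ nor $B$.

\begin{lemma}\label{lem:annihilator}
Let $\gamma\in(0,1)$, $A=160/\gamma$ and $0<\eta\le1/A$. There is a constant $C_1=C_1(\gamma,\eta)$ with the following property. Let $\sigma\in\R$, $\rho>0$, $B\ge0$ and $t\ge\log(100/\gamma)$, with $t/\rho\le2^t$. Let $u$ be a Laurent polynomial such that
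\begin{enumerate}
\item $|u|\le2^B$ on the annulus $[0,\rho]$;
\item $|u|\le2^t$ on the circle $\eta\rho$;
\item $u$ is $(\gamma,C_1(B+t))$-small on the circle $0$ or on the circle $\rho$.
\end{enumerate}
Then there is a $\sigma$-integral polynomial $Q$ of degree at most $At/\rho$ such that
\[ |(Qu)_k|<2^{-t-\eta\rho k}\qquad\text{for all }k\in\Z . \]
\end{lemma}
\begin{proof}
Put $m=\lceil50t/\gamma\rceil\le51t/\gamma$, $C_1=51/(\gamma\,\kappa(\gamma,\eta))$ and $U(z)=u(2^{\eta\rho}z)$. By Lemma~\ref{lem:spread}, there is a set $F$ of measure at least $\gamma/2$ such that $|U(\e(\theta+\delta))|\le2^{-m}$ for $\theta\in F$ and $|\delta|\le\rho$. If $\rho\ge1/2$, this bound holds on the whole unit circle, and $Q=1$ works by Cauchy's estimate. So assume $\rho<1/2$.

We first find a large space of polynomials that nearly annihilate $U$. Let $M=\lceil1/\rho\rceil$ and $D=m(M-1)$. Then $D\le m/\rho$, so $3D\le At/\rho$ and $D\le2^{2t}$. Define
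\[ \Phi(z)=(1+z+\dots+z^{2D-1})\Bigl(\frac{1+z+\dots+z^{M-1}}M\Bigr)^m . \]
This polynomial has degree $3D-1$, and its coefficients of index $D,\dots,2D-1$ equal $1$. We always have $|\Phi(\e(\theta))|\le2D$. If $\theta$ is at distance at least $\rho$ from $\Z$, then $M|\sin\pi\theta|\ge2$, and so $|\Phi(\e(\theta))|\le2D\,2^{-m}$.

By averaging, some translate of $\frac1D\Z/\Z$ contains $J\ge\gamma D/2$ points $\theta_1,\dots,\theta_J$ of $F$. Put $\Phi_\nu(z)=\Phi(z\e(-\theta_\nu))$. Considering separately the angles within $\rho$ of $\theta_\nu$ and the others, we get $|\Phi_\nu U|\le2D\,2^{t-m}$ on the unit circle.

Identify complex polynomials of degree less than $3D$ with $\C^{3D}$, and write $|\cdot|_2$ for the Euclidean norm. Let $V$ be the span of the $\Phi_\nu$. On the coordinates $D,\dots,2D-1$, the $\Phi_\nu$ are orthogonal and have norm $\sqrt D$. Thus $\dim V=J$, and $f=\sum_\nu y_\nu\Phi_\nu$ satisfies $\sum_\nu|y_\nu|\le\sqrt{J/D}\,|f|_2\le|f|_2$. On the unit circle we therefore have
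\begin{equation}\label{eq:twobounds}
|fU|\le2D\,2^{t-m}|f|_2\quad(f\in V),\qquad|f'U|\le\sqrt{3D}\,2^t|f'|_2\quad(f'\in V^\perp).
\end{equation}

Now consider the lattice of all $Q(2^{\eta\rho}z)$, where $\deg Q<3D$ and the real and imaginary parts of $Q_j$ lie in $G(\sigma j,0)$. Since $3D\eta\rho\le t$, its spacing in each of the $6D$ real coordinates is at most $2^{2t}$. So its covolume is at most $2^{12Dt}$. Take real orthonormal bases of $V$ and $V^\perp$, and form the centred box with half-sides $2^{m-6t}$ along $V$ and $2^{-6t}$ along $V^\perp$. Its volume is $2^{6D+2Jm-36Dt}\ge2^{6D+14Dt}$. By Minkowski's theorem, it contains a nonzero lattice point $Q(2^{\eta\rho}z)$. By \eqref{eq:twobounds}, on the circle $\eta\rho$,
\[ |Qu|\le\bigl(2D+\sqrt{3D}\bigr)\sqrt{6D}\;2^{-5t}\le10\,D^{3/2}\,2^{-5t}<2^{-t}. \]
Cauchy's estimate gives the required bound on the coefficients. Since $u$ is real, the bound also holds for the coefficientwise real and imaginary parts of $Q$. One of these is nonzero, and it is $\sigma$-integral.
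\end{proof}

Polynomials act on two-sided sequences by $(Qv)_k=\sum_jQ_jv_{k-j}$. We call $v\colon\Z\to\R$ \emph{recurrent} if $Qv=0$ for some polynomial $Q\ne0$. The least degree of such a $Q$ is the \emph{order} of $v$. Only the zero sequence has order $0$. The following facts are standard.

\begin{lemma}\label{lem:rec}
\leavevmode
\begin{enumerate}
\item[(a)] Let $Q\ne0$ have degree at most $L$, and suppose $(Qu)_k=0$ for all integers $k\in[k_1+L,k_2]$. Then $u$ agrees on $[k_1+L,k_2-L]$ with a recurrent sequence of order at most $L$.
\item[(b)] Let $v$ have order $\ell$ and let $R$ be a polynomial. If $Rv$ vanishes at $\ell$ consecutive indices, then $Rv=0$.
\item[(c)] Let $v$ have order $\ell\ge1$. Then
\[ \varphi(k)=\tfrac1\ell\log\bigl|\det(v_{k+i+j})_{0\le i,j<\ell}\bigr| \]
is finite for all $k\in\Z$, and is an affine function of $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Divide $Q$ by a power of $x$ so that its constant term is nonzero. The resulting recurrence holds whenever all its indices lie in $[k_1+L,k_2-L]$. Its extreme coefficients are nonzero, so it can be used to extend this part of $u$ in both directions.

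(b) The minimal polynomial of $v$ has nonzero extreme coefficients and annihilates $Rv$. So $\ell$ consecutive zeros propagate in both directions.

(c) A nonzero kernel vector of the matrix would give $R\ne0$ of degree less than $\ell$ such that $Rv$ vanishes at $\ell$ consecutive indices. By (b), this contradicts the definition of $\ell$. Passing from $k$ to $k+1$ multiplies the matrix by a fixed companion matrix.
\end{proof}

\begin{lemma}\label{lem:hankel}
Let $u$ be $P$-regular, and let $v$ be recurrent of order $\ell$, where $1\le\ell\le2^P$. If $u$ and $v$ agree on the block of integers $I=\{k,\dots,k+2\ell-2\}$, then
\[ -P-\max_Id\ \le\ \varphi(k)\ \le\ P-\min_Id . \]
\end{lemma}
\begin{proof}
The determinant is a signed sum of $\ell!\le2^{P\ell}$ products, each of absolute value at most $2^{-\ell\min_Id}$. This gives the upper bound. For the lower bound we may assume that $y=\max_Id$ is finite. The indices in each product have the same sum $S=\ell(k+\ell-1)$. So all products lie in $G(\sigma S+\ell\alpha,-\ell(y+P))$, and the determinant is a nonzero element of this group.
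\end{proof}

The minimal polynomial of $v$ may have large coefficients, so we replace it by a small multiple.

\begin{lemma}\label{lem:siegel}
Let $u$ be $P$-regular, $t\ge P\ge4$, and let $v$ be recurrent of order $\ell$. Suppose $u$ and $v$ agree at $3\ell$ consecutive indices of depth at most $t$. Then there is a $\sigma$-integral $R$ with
\[ Rv=0,\qquad\deg R\le2\ell,\qquad|R_0|\ge1,\qquad\textstyle\sum_j|R_j|\le2^{5t}. \]
\end{lemma}
\begin{proof}
If $\ell=0$, take $R=1$. Otherwise, for $0\le j<2\ell$, let $R_j$ be an unknown integer multiple of the generator of $G(\sigma j,0)$, which lies in $[1,2)$. Impose $(Rv)_k=0$ for $\ell$ consecutive $k$, chosen so that only the given indices occur. Dividing the $k$th equation by the generator of $G(\sigma k+\alpha,-2t)$ makes its coefficients integers of absolute value at most $2^{2t+1}$. Siegel's lemma gives a nonzero solution with $\sum_j|R_j|\le16\ell^22^{2t}\le2^{5t}$, because $\ell\le2^P$. By Lemma~\ref{lem:rec}(b), $Rv=0$. Finally divide $R$ by a power of $x$ so that $R_0\ne0$. The result is still $\sigma$-integral, and hence $|R_0|\ge1$.
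\end{proof}

\subsection{A long edge followed by a corner}

\begin{proposition}\label{prop:corner}
For every $\gamma\in(0,1)$ there are constants $\Lambda=\Lambda(\gamma)\ge1$ and $C_2=C_2(\gamma)$ with the following property. Let $u$ be $P$-regular, $t\ge P\ge\log(400/\gamma)$ and $\rho>0$. Suppose that
\begin{equation}\label{eq:corner}
u_0\ne0,\qquad d\le t\ \text{ on the real interval }[-\Lambda t/\rho,0],\qquad d(i)\ge\rho i\ \text{ for }i\ge0 .
\end{equation}
Then $u$ is not $(\gamma,C_2t)$-small on the circle $\rho$.
\end{proposition}

\begin{proof}
Let $A=160/\gamma$ and $K=100A$. We choose $\Lambda\ge100A$ large enough for two requirements below, both of which involve only $\gamma$. We then set $C_2=\max(\Lambda,4C_1(\gamma,1/\Lambda))$. Put
\[ N=\Lambda t/\rho,\qquad L=3At/\rho . \]
Then $30L\le N\le2^P$. Suppose that $u$ is $(\gamma,C_2t)$-small on the circle $\rho$.

\paragraph{The recurrence.}
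By \eqref{eq:corner}, every term of $u$ has absolute value at most $1$ on the annulus $[0,\rho]$. So $\sum_i|u_iz^i|\le2^t$ there. Apply Lemma~\ref{lem:annihilator} with $\eta=1/\Lambda$, $B=t$, and $3t$ in place of $t$. We get a $\sigma$-integral $Q$ of degree at most $L$ with $|(Qu)_k|<2^{-2t}$ for $k\ge-N$. By Lemma~\ref{lem:gap}, $(Qu)_k=0$ for $-N+\deg Q\le k\le0$. Since $u_0\ne0$, the polynomial $Q$ is not constant, and so $L\ge1$.

By Lemma~\ref{lem:rec}(a), $u$ agrees on $[-N+L,-L]$ with a recurrent sequence $v$ of order $\ell\le L$. This interval contains at least $3\ell$ integers. Let $R$ be given by Lemma~\ref{lem:siegel}.

Let $k^*$ be the least integer $k\ge-N+L$ with $u_k\ne v_k$. If $\ell=0$, it exists because $u_0\neq0$. If $\ell\ge1$, it exists because $u$ has finite support while $v$ has no $\ell$ consecutive zeros. Note that $k^*>-L$.

\paragraph{Removing the edge.}
Let $g=Ru$. Then $g_k=0$ for $-N+3L\le k<k^*$, and $g_{k^*}=R_0(u_{k^*}-v_{k^*})\ne0$. Write $g=g^-+g^+$, where $g^-$ has the terms of index less than $-N+3L$ and $g^+$ has those of index at least $k^*$. Since $\sum_k|g_k|\le2^{6t}$,
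\begin{equation}\label{eq:gminus}
|g^-(z)|\le2^{(6-\Lambda+9A)t}\le2^{-\Lambda t/2-1}\qquad\text{for }|z|\ge2^\rho .
\end{equation}
On the circle $\rho$ we have $\sum_j|R_jz^j|\le2^{(5+6A)t}$. Thus $|g^+|\le2^{(6+6A)t}$ on that circle, and $|g|\le2^{-\Lambda t/2-1}$ at those of its points where $|u|\le2^{-C_2t}$. Together with \eqref{eq:gminus}, this shows that
\begin{equation}\label{eq:gplus}
g^+\text{ is }(\gamma,\Lambda t/2)\text{-small on the circle }\rho .
\end{equation}

\paragraph{Case 1: $d(k^*)\le(K+4)t$.}
By convexity, $d\le(K+4)t$ on $[-N,k^*]$. Lemma~\ref{lem:gap} gives $|g_{k^*}|\ge2^{-(K+5)t}$. Also $\rho k^*>-3At$. By Jensen's inequality, the mean of $\log|g^+|$ on the circle $\rho$ is at least $-(K+5+3A)t$. By \eqref{eq:gplus}, it is at most $(6+6A-\gamma\Lambda/2)t$. This is a contradiction if $\gamma\Lambda/2>K+11+9A$, which is our first requirement on $\Lambda$.

\paragraph{Case 2: $d(k^*)>(K+4)t$.}
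This includes $d(k^*)=\infty$. Now $k^*\ge1$, so $v_0=u_0\ne0$ and $\ell\ge1$. We claim that the polygon drops steeply just before $k^*$: there is an integer $j$ with
\begin{equation}\label{eq:cliff}
0\le j<k^*,\qquad k^*-j<2\ell,\qquad d(j)\le4t .
\end{equation}
If $k^*<2\ell$, take $j=0$. Otherwise let $j$ minimise $d$ on the block $\{k^*-2\ell+1,\dots,k^*-1\}$. Lemma~\ref{lem:hankel} gives $\varphi(\lceil-N+L\rceil)\le t$ and $\varphi(2-2\ell)\ge-2t$. The second argument exceeds the first by at least $N/2$, so the slope of $\varphi$ is at least $-6\rho/\Lambda$. Using Lemma~\ref{lem:hankel} once more,
\[ -2t-\frac{6\rho}\Lambda(k^*-1)\le\varphi(k^*-2\ell+1)\le t-d(j). \]
In particular $d(j)$ is finite. By \eqref{eq:corner}, $\rho(k^*-1)\le\rho j+2\ell\rho\le d(j)+6At$. Hence $d(j)\le3t+\frac6\Lambda(d(j)+6At)$, which implies $d(j)\le4t$. This proves \eqref{eq:cliff}.

We now move to the scale of the drop. Put
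\[ u'=x^{-j}u,\qquad\rho'=\frac{Kt}{4\ell}\ge2\rho . \]
By convexity and \eqref{eq:cliff}, $d(i)\ge2\rho'(i-j)$ for $i\ge k^*$. For $i<k^*$ we have $2\rho'(i-j)\le Kt$. Consequently $|u'|\le2^{2t}$ on the circle $\rho'/K$, and on the annulus $[0,2\rho']$,
\begin{equation}\label{eq:bounds}
\sum_i|u'_iz^i|\le2^{(K+1)t},\qquad\sum_i|R_iz^i|\le2^{(K+5)t},\qquad|z^{-j}g^+(z)|\le2^{(2K+6)t}.
\end{equation}

Since $j\ge0$, statement \eqref{eq:gplus} also holds for $x^{-j}g^+$. Apply Lemma~\ref{lem:spread} to $x^{-j}g^+$ on the annulus $[\rho,2\rho'-\rho]$ with $\eta=1/2$, and write $\kappa=\kappa(\gamma,1/2)$. Adding the bound \eqref{eq:gminus}, we find that
\[ |Ru'|\le2^{(2K+7-\kappa\Lambda/2)t} \]
on a subset of the circle $\rho'$ of measure at least $\gamma/2$. On this circle, $\log|R|$ is at most $(K+5)t$, and its mean is nonnegative by Jensen's inequality. So $\log|R|\ge-4(K+5)t/\gamma$ outside a set of measure at most $\gamma/4$. Therefore $u'$ is $(\gamma/4,T')$-small on the circle $\rho'$, where
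\[ T'=\bigl(\kappa\Lambda/2-2K-7-4(K+5)/\gamma\bigr)\,t . \]
Our second requirement on $\Lambda$ is that $T'/t\ge(K+7)\,C_1(\gamma/4,1/K)$.

Apply Lemma~\ref{lem:annihilator} to $u'$, with $(\gamma,\eta,\rho,B,t)$ replaced by
\[ \bigl(\gamma/4,\ 1/K,\ \rho',\ (K+1)t,\ 6t\bigr). \]
This is allowed by \eqref{eq:bounds}, and because $K\ge4A$ and $6t/\rho'\le\ell\le2^P$. We obtain a $\sigma$-integral $Q'$ with
\[ \deg Q'\le\frac{24At}{\rho'}=\frac{96A\ell}K<\ell,\qquad|(Q'u')_k|<2^{-5t}\quad\text{for }k\ge-\ell . \]
The coefficients $(Q'u')_k$ with $-\ell<k\le0$ involve only the $u_i$ with $j-2\ell<i\le j$. At these indices $d\le4t$ by convexity, and $u_i=v_i$. By Lemma~\ref{lem:gap}, $Q'v$ vanishes at $\ell$ consecutive indices. So $Q'v=0$ by Lemma~\ref{lem:rec}(b). As $\deg Q'<\ell$, this contradicts the definition of $\ell$.
\end{proof}

\subsection{Finding a corner}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
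Put $P=\lambda+\log(n+1)+\log(800/\gamma)$. By a substitution \eqref{eq:subst}, move the circle $s$ to the circle $0$, move a largest term of $a$ to index $0$, and divide by its absolute value. This gives a $P$-regular $u$ with $|u_0|=1$ and $d(0)=0$. Suppose that $u$ is $(\gamma,T)$-small on the circle $0$. It suffices to reach a contradiction when $T/P$ exceeds a constant depending on $\gamma$.

Let $k^-,\dots,k^+$ be the integers of depth at most $4P$, and let $W=k^+-k^-+1\le2^P$. By convexity, every other integer $i$ has $d(i)\ge4P|i|/W$. Hence the convex function $\mu(y)=\log\|u\|_y=\max_i(yi-d(i))$ satisfies
\begin{equation}\label{eq:mu}
0\le\mu(y)\le yW\qquad\text{for }0\le y\le4P/W .
\end{equation}
With the constants of Proposition~\ref{prop:corner}, let $\Lambda=\max(\Lambda(\gamma),\Lambda(\gamma/2))$, and put
\[ A=160/\gamma,\qquad\Gamma=216A\Lambda,\qquad\rho=4\Gamma P/W,\qquad B_0=4\Gamma^\Lambda P . \]

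\paragraph{Case 1: $\mu(\rho)>B_0$.}
Compare $\mu$ with $\psi(y)=4P\,(yW/(4P))^\Lambda$. We have $\mu\le\psi$ at $4P/W$ by \eqref{eq:mu}, and $\mu>\psi$ at $\rho$. Let $\rho_1$ be the largest point of $[4P/W,\rho]$ at which $\mu\le\psi$. Then $t=\mu(\rho_1)=\psi(\rho_1)$ lies in $[4P,B_0]$, and the right derivative of $\mu$ at $\rho_1$ is at least $\psi'(\rho_1)=\Lambda t/\rho_1$. So the maximum defining $\mu(\rho_1)$ is attained at an index $i_1\ge\Lambda t/\rho_1$.

Let $u'(x)=2^{-t}u(2^{\rho_1}/x)$. Its depth function is $d'(i)=t+\rho_1i+d(-i)\ge0$, so $u'$ is $P$-regular. We have $d'(-i_1)=0$, $d'(0)=t$ and $d'(i)\ge\rho_1i$. Thus $u'$ satisfies \eqref{eq:corner} with $\rho_1$ in place of $\rho$. It is also $(\gamma,T)$-small on the circle $\rho_1$. This contradicts Proposition~\ref{prop:corner} if $T\ge C_2(\gamma)B_0$.

\paragraph{Case 2: $\mu(\rho)\le B_0$.}
Now $|u|\le2^{B_0+P}$ on the annulus $[0,\rho]$. By \eqref{eq:mu}, $|u|\le2^{2P}$ on the circle $P/W$. If $T/P$ is large enough, Lemma~\ref{lem:annihilator} applies with $\eta=1/(4\Gamma)$, $B=B_0+P$ and $t=6P$. It gives a $\sigma$-integral $Q$ with
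\[ \deg Q\le L:=\frac{6AP}\rho=\frac W{144\Lambda},\qquad|(Qu)_k|<2^{-5P}\quad\text{for }k\ge-W . \]
By Lemma~\ref{lem:gap}, $(Qu)_k=0$ for $k^-+\deg Q\le k\le k^+$. Since $u_0\ne0$, we have $L\ge1$. By Lemma~\ref{lem:rec}(a), $u$ agrees on $[k^-+L,k^+-L]$ with a recurrent sequence $v$ of order $\ell\le L$.

We claim that some integer within distance $8L$ of $k^-$ or $k^+$ has depth at most $3P$. Suppose not. Then $0$ is at distance more than $8L$ from both, so $v_0=u_0\ne0$ and $\ell\ge1$. By convexity $d\le P$ on $[0,2L]$, so Lemma~\ref{lem:hankel} gives $\varphi(0)\ge-2P$. Consider the block of $2\ell-1$ integers starting at $\lceil k^-+L\rceil$, and the one ending at $\lfloor k^+-L\rfloor$. They lie within $3L$ of $k^-$ and $k^+$ respectively, so $d>3P$ on both. By Lemma~\ref{lem:hankel}, $\varphi<-2P$ at a negative and at a positive argument. This is impossible for an affine function, and the claim follows.

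Replacing $u(x)$ by $u(1/x)$ if necessary, we may assume that the claim holds at $k^+$. Since $d(k^++1)>4P$, convexity shows that the slope of $d$ on $[k^+,k^++1]$ is infinite or at least $P/(8L+1)$. So it is at least $2\rho_1$, where $\rho_1=P/(18L)$.

Let $j$ be the largest integer with $j\le k^+$ and $|u_j|=2^{-d(j)}\neq0$. It exists because $0$ is such an integer. Either $j=k^+$ is the last index in the support of $u$, or $d$ is affine on $[j,k^++1]$. In both cases $d(i)\ge2\rho_1(i-j)$ for all $i\ge j$. Taking $i=k^+$ gives $k^+-j\le36L$, and therefore
\[ j-k^-\ge W-37L\ge W/2=\Lambda\cdot4P/\rho_1 . \]
Thus $u'=x^{-j}u$ satisfies \eqref{eq:corner} with $t=4P$ and $\rho_1$ in place of $\rho$. Moreover $|u'|\le2^P$ on the annulus $[0,2\rho_1]$, and $u'$ is $(\gamma,T)$-small on the circle $0$. By Lemma~\ref{lem:spread}, $u'$ is $(\gamma/2,\ \kappa(\gamma,1/2)T-P)$-small on the circle $\rho_1$. If $T/P$ is large enough, this contradicts Proposition~\ref{prop:corner} for $\gamma/2$.
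\end{proof}

\section{The algorithm and its time complexity}

The constant in Theorem~\ref{thm:product} is very large as we have proved it. The algorithm does not use it: it raises the working precision until it can certify its own result.

\begin{lemma}\label{lem:truncate}
Let $f\ne0$ be a polynomial and $\lambda\ge1$ an integer. Round each nonzero $f_k$ toward zero to a multiple of $2^{\lfloor H^-_f(k)\rfloor-\lambda}$, and call the result $\operatorname{Trunc}(f,\lambda)$. Then the $k$th coefficient changes by at most $2^{H_f^-(k)-\lambda}$, and the result has Newton precision $\lambda+2$.
\end{lemma}
\begin{proof}
The error bound is immediate, and it shows that the result is nonzero. The polygon of the result is at most $H_f$, and $\lfloor H_f^-(k)\rfloor-\lambda$ is an integer that is at least $H_f(k)-\lambda-2$.
\end{proof}

\paragraph{Algorithm 1.} The input consists of nonzero polynomials $a$ and $b$ of degree at most $n\le2^w$ with $p$-word floating-point coefficients. After dividing by powers of $x$, we may assume $a_0b_0\ne0$.
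\begin{enumerate}
\item Compute the function $h$ of Proposition~\ref{prop:bui} by merging the slopes of $H_a^+$ and $H_b^+$. Set $q=p$.
\item Compute $\tilde c$ by Proposition~\ref{prop:bui} at a precision of $q$ words. Put $y=wq-\lceil\log(23(n+1))\rceil$.
\item If $\tilde c\neq0$ and $h(k)-y\le H^-_{\tilde c}(k)-wp-2$ for all $0\le k\le\deg a+\deg b$, return $\operatorname{Trunc}(\tilde c,wp+2)$.
\item Otherwise, double $q$ and go to step 2.
\end{enumerate}

\begin{theorem}\label{thm:algorithm}
On every input, Algorithm 1 returns a polynomial of Newton precision $wp+4$ that approximates $c=ab$ with true Newton error at most $2^{-wp}$. If $a$ and $b$ have Newton precision $\lambda$, it takes time $O(nq_0\log(nq_0))$, where $q_0=p+\lceil\lambda/w\rceil$. In particular, it takes time $O(np\log(np))$ when $\lambda=O(wp)$.
\end{theorem}
\begin{proof}
We use the following observation twice. If $|f_k-g_k|\le2^{H_g(k)-1}$ for all $k$, then $\|f-g\|_s\le\frac12\|g\|_s$ for all $s$, and so $H_f\ge H_g-1$ by \eqref{eq:dual}.

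After step 2 we have $|\tilde c_k-c_k|\le2^{h(k)-y}$. Suppose that the test in step 3 succeeds. The observation gives $H_c\ge H_{\tilde c}-1$. By Lemma~\ref{lem:truncate}, the total error in the $k$th coefficient of the output is at most $2\cdot2^{H^-_{\tilde c}(k)-wp-2}\le2^{H_c(k)-wp}$, and the output has Newton precision $wp+4$.

Now let $a$ and $b$ have Newton precision $\lambda$. Every input has this property for some $\lambda$. By Theorem~\ref{thm:product}, $h\le H_c+X+2$ with $X=C(\lambda+\log(n+1))$. Suppose $y\ge X+wp+6$. Then $h-y\le H_c-wp-4$. The observation gives $H_{\tilde c}^-\ge H_c-2$, so the test succeeds. Since $n\le2^w$, this happens for some $q=O(q_0)$.

The hulls and the test take $O(n)$ operations on $O(1)$-word rationals, and the truncation takes time $O(nq)$. So each round takes time $O(nq\log(nq))$, and the last round dominates the total.
\end{proof}

\section{Discussion}

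\subsection{Roots of floating-point polynomials}\label{sec:hurwitz}

\begin{proof}[Proof of Corollary~\ref{cor:hurwitz}]
We may assume that the leading coefficient of $a$ is positive. Then $a$ is a positive multiple of a product of factors $x+\beta$ and irreducible factors $x^2+\beta x+\delta$, with $\beta,\delta>0$. On the circle $|z|=r$, each factor is largest in absolute value at $z=r$. Let $N$ be the number of roots to be bounded. Let $S$ be the part of this circle where $|\operatorname{Re}z|\le r/2$. It has measure $1/3$, and $S=-S$.

Let $z\in S$. For a linear factor with $r\le\beta\le2r$,
\[ |z+\beta|^2\le(r+\beta)^2-r\beta\le\tfrac89(r+\beta)^2 . \]
For a quadratic factor with $r\le\sqrt\delta\le2r$, the bound $\operatorname{Re}(z^2)\le-r^2/2$ gives $|z^2+\delta|\le\delta$. Since $r^2+\beta r+\delta\le9r^2$,
\[ |z^2+\beta z+\delta|\le\beta r+\delta\le\tfrac89(r^2+\beta r+\delta). \]
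Hence $|a(z)|\le(8/9)^{N/2}a(r)$ on $S$.

Let $f(x)=\frac12(a(x)\pm a(-x))$ be the even or the odd part of $a$, chosen so that $f(r)\ge a(r)/2$. Then, on $S$,
\[ |f(z)|\le(8/9)^{N/2}a(r)\le2(n+1)(8/9)^{N/2}\,\|f\|_{\log r}. \]
By the Hermite--Biehler theorem and Newton's inequalities, every nonzero coefficient of $f$ lies on the polygon $H_f$. So $f$ has Newton precision $\lambda$, as explained in Section~\ref{sec:related}. Theorem~\ref{thm:main} with $\gamma=1/3$ now gives $N=O(\lambda+\log(n+1))$.
\end{proof}

The polynomial $(x+1)^\lambda$ shows that the linear dependence on $\lambda$ is necessary.

\subsection{Coefficients far below the polygon}\label{sec:open}

We have not proved the bound $O(np\log(np))$ for all floating-point inputs. A nonzero coefficient far below the polygon makes the Newton precision large, however short its mantissa is. Two weaker statements do apply to such inputs.

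First, any $p$-word inputs can be replaced by $\operatorname{Trunc}(a,wp)$ and $\operatorname{Trunc}(b,wp)$ before running Algorithm 1. By Lemma~\ref{lem:truncate}, this changes each factor by a true Newton error of at most $2^{-wp}$. The algorithm then takes time $O(np\log(np))$, and its output has true Newton error at most $2^{-wp}$ with respect to the product of the perturbed factors. So mixed forward--backward stability in this sense holds without restriction.

Second, coefficients that lie far enough below the polygon do no harm. Let $a$ and $b$ have $\lambda$-bit floating-point coefficients, let $\Delta\ge0$, and put $X=C(\lambda+\Delta+\log(n+1))$. Suppose that each nonzero coefficient lies either at most $\Delta$ bits, or at least $X+\log(n+1)+2$ bits, below its polygon. Deleting those of the second kind leaves the polygons unchanged and gives $a'$ and $b'$ of Newton precision $\lambda+\Delta$, with $\|ab-a'b'\|_s\le2^{-X-1}\|a\|_s\|b\|_s$. Theorem~\ref{thm:product} then gives $\|ab\|_s\ge2^{-X-1}\|a\|_s\|b\|_s$.

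Large cancellation with short mantissas would therefore need coefficients at every intermediate scale of distance below the polygons. We do not know whether it can occur. The remaining question is whether arbitrary $\lambda$-bit floating-point polynomials lose at most $\lambda(\log n)^{O(1)}$ bits to cancellation. If so, Algorithm 1 runs in quasi-linear time on all inputs.

\end{document}
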